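# On the facet-inducing domino-parity inequalities and mod-2 cuts for the $STSP$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The domino-parity inequalities are cutting planes for the Symmetric Travelling Salesman Problem ($STSP$) which generalize the comb inequalities. Boyd, Cockburn and Vella considered which of them induce facets when exactly one domino is non-regular. Naddef, and Naddef and Wild, later treated any number of dominoes, leaving an exceptional case open.

We answer the question with no restriction on the dominoes, and for the larger class of all mod-2 cuts of the subtour relaxation. Apart from the facets of that relaxation itself, the facets induced by such cuts are in one-to-one correspondence with certain two-coloured trees, each carrying an edge set and satisfying three explicit conditions. These conditions can be tested in polynomial time. The domino-parity facets correspond to the trees whose black vertices all have degree three.

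We also show that the comb facets are the only ones in this classification whose tight triangular form is a non-negative combination of cuts. In particular, none of the others is binested.

## 1 Introduction

Let $K_n=(V,E)$ be the complete graph on $n\ge 6$ nodes. The *Symmetric Travelling Salesman Problem* asks for a cheapest Hamilton cycle, or *tour*, of $K_n$. We identify tours with their incidence vectors and denote their convex hull by $STSP(n)$. Write $x(F)=\sum_{e\in F}x_e$, and let $\delta(S)$ be the set of edges with exactly one end in $S$. The *subtour relaxation* is the system

$$x(\delta(v))=2\qquad (v\in V),\tag{1}$$
$$x(\delta(S))\ge 2\qquad (2\le |S|\le n-2),\tag{2}$$
$$x_e\ge 0\qquad (e\in E).\tag{3}$$

Given (1), the bounds $x_e\le1$ are the cases $|S|=2$ of (2). We call a facet of $STSP(n)$ *nontrivial* if no inequality (2) or (3) induces it.

The simplest Chvátal–Gomory cuts for this relaxation are the *mod-2 cuts*, or $\{0,\frac12\}$-cuts [5]. They include the comb constraints, which are facet-inducing [8]. Caprara, Fischetti and Letchford [6] showed that they include further facets, such as the extended combs. Letchford [9] introduced the *domino-parity* (DP) constraints, which lie between the combs and the mod-2 cuts.

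Not every DP-constraint induces a facet. Boyd and Cockburn [1] proved that the twisted comb constraints do. Boyd, Cockburn and Vella [2] stated that twisted combs and combs account for all DP facets with exactly one non-regular domino. They also proved that twisted comb constraints are not binested. Naddef [11] derived necessary conditions for any number of dominoes, which led to the *domino inequalities*, and Naddef and Wild [13] proved that these are facet-inducing. This is the closest earlier work. As noted in [13], the reduction from DP-constraints to domino inequalities leaves an exceptional case unresolved.

The objective of this paper is to determine all nontrivial facets induced by mod-2 cuts. Section 2 states the characterization, Section 3 proves necessity, and Section 4 proves sufficiency. In Section 5 we identify the facets that come from DP-constraints, allowing the dominoes to cross arbitrarily. In Section 6 we show that each facet occurs only once in our list, and we extend the distinctness theorem of [2] from twisted combs to every facet in the list other than the combs. Our proofs do not use the facet theorems of [1], [8] or [13].

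We end this section with some notation. Let $\bar S=V\setminus S$. Let $\gamma(S)$ be the set of edges inside $S$, let $E(A:B)$ be the set of edges between $A$ and $B$, and let $\chi^F$ be the incidence vector of $F$. For a partition $\Pi$ of $V$, let $\delta(\Pi)$ be the set of edges joining different parts. Sets $S,S'$ *cross* if $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $\overline{S\cup S'}$ are all non-empty. Finally, $\mathcal A$ is the affine space defined by (1).

## 2 The mod-2 cuts and the tree constraints

### 2.1 Mod-2 cuts

Put $s_S(x)=\frac12x(\delta(S))-1$. Thus $s_S=s_{\bar S}$, and $s_S$ vanishes on $\mathcal A$ if $|S|=1$.

**Definition** A *term* is one of the functions $x_e$ ($e\in E$) or $s_S$ ($2\le|S|\le n-2$). A *mod-2 cut* is an inequality $\phi(x)\ge1$, where $\phi$ is a sum of terms whose value at every tour is odd. Any sum of terms which equals $\phi$ on $\mathcal A$ is a *representation* of the cut. A tour is *tight* if $\phi(x)=1$.

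**Lemma 2.1** *Let $a\in\mathbf Z^E$. If all tours have $a$-length of the same parity, then so do all triangles. If all triangles have even length, then the edges of odd length form a cut $\delta(H)$, and every cycle has even length.*

**Proof** Comparing tours which differ by a two-edge exchange shows that every 4-cycle is even. Hence triangles sharing an edge have equal parity, and the first claim follows. For the second, fix a node $r$ and take $H=\{v\neq r: a_{rv}\text{ is odd}\}$. □

Our definition agrees with the usual one. There one adds degree equations, inequalities $-x_e\le0$, and inequalities $x(\gamma(S))\le|S|-1$ ($\emptyset\ne S\ne V$), to obtain $ax\le\beta$ with $a$ even and $\beta$ odd. The cut is $ax\le\beta-1$. On $\mathcal A$, the slack $\beta-ax$ is a sum of terms.

Conversely, given $\phi$, add the inequalities corresponding to its terms. By Lemma 2.1, all triangles have the same parity. If it is odd, add the inequality for $V\setminus\{v\}$ and the degree equation for $v$, whose sum is $x(E)\le n$. The odd coefficients now form a cut $\delta(H)$, and adding the degree equations for $H$ makes them even. The right-hand side is then odd, because $\phi$ is odd at tours.

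### 2.2 Parity trees

We consider trees $T$ with leaf set $V$ whose inner vertices have degree at least three. To avoid confusion with $K_n$, we speak of the *vertices* and *links* of $T$. A link is *inner* if both its ends are. The *median* of three leaves is the vertex common to the three paths between them.

**Definition** A *parity tree* $(T,F)$ consists of such a tree, a black and white colouring of its inner vertices in which adjacent inner vertices have different colours, and a set $F\subseteq E$, such that

(P1) a triangle of $K_n$ has an odd number of edges in $F$ if and only if its median is black;

(P2) the sum $\Delta$ of the degrees of the black vertices is odd.

Let $d_{uv}$ be the number of black vertices on the path from $u$ to $v$, and let $c=d+\chi^F$. The corresponding *tree constraint* is

$$cx\ge\Delta+1.\tag{4}$$

The system of triples in (P1) is the two-graph which Cameron [4] associates with a two-coloured tree.

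A triangle has odd $d$-length exactly when its median is black. Thus (P1) says that all triangles have even $c$-length. Equivalently, $c$ is obtained by choosing a set $H\subseteq V$ and increasing each $d_e$ by 0 or 1 so that the odd coefficients form $\delta(H)$.

Deleting a link splits $T$ into two *limbs*. The set of nodes of $V$ in a limb is a *branch*, and the end of the deleted link in that limb is its *root*. Deleting an inner vertex $t$ partitions $V$ into the *branches at* $t$. We denote this partition by $\Pi_t$. If a branch $S$ has root $t$, its *children* are the members of $\Pi_t$ other than $\bar S$.

We have $d=\sum_{t\text{ black}}\chi^{\delta(\Pi_t)}$ and $x(\delta(\Pi))=|\Pi|+\sum_{B\in\Pi}s_B$. Each inner link has exactly one black end. Hence, if $\mathcal S$ contains one of the two branches of each inner link,

$$cx-\Delta=\sum_{S\in\mathcal S}s_S(x)+x(F)\qquad(x\in\mathcal A).\tag{5}$$

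By Lemma 2.1 and (P2), every tree constraint is therefore a mod-2 cut.

Let $u,u'$ be distinct nodes of a branch $S$. The median of $u,u',v$ is the same for all $v\notin S$. By (P1), the sets of $F$-neighbours of $u$ and $u'$ in $\bar S$ are either equal or complementary. In the first case we say that $u$ and $u'$ *agree* in $S$. This divides $S$ into at most two classes.

**Lemma 2.2** *For each inner vertex $t$ there are signs $\sigma_t:V\to\{+,-\}$, unique up to a global reversal, with the following property. An edge joining different branches at $t$ is in $F$ if and only if its ends have opposite signs (for $t$ white) or equal signs (for $t$ black).*

**Proof** Choose one node from each branch at $t$. All triangles on these nodes have median $t$. As in Lemma 2.1, $F$ restricts to a cut on them if $t$ is white, and to the complement of a cut if $t$ is black. Sign them according to this cut. Give any other node the sign of its representative if they agree, and the opposite sign otherwise. All of these choices are forced once one sign is fixed. □

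In a branch at $t$, and also in its complement, two nodes agree exactly when they have the same sign at $t$. If $S$ and $\bar S$ have inner roots $t$ and $t'$, we may therefore reverse $\sigma_{t'}$ if necessary so that

$$uv\in F\iff\sigma_t(u)\ne\sigma_{t'}(v)\qquad(u\in S,\ v\in\bar S).\tag{6}$$

**Definition** A branch is *plain* if all its nodes agree, and *mixed* otherwise. It is *odd* or *even* according to the parity of the sum of the degrees, in $T$, of the black vertices of its limb. An even mixed branch is *free*.

By (P2), exactly one of two complementary branches is odd. Also, a white vertex has an odd number of odd branches, and a black vertex has an odd number of even branches.

### 2.3 The characterization

**Definition** A parity tree is *admissible* if the following hold.

(A1) The limb of a plain branch contains no black vertex.

(A2) Let a black vertex have $2k+1$ even branches, of which $a$ are plain and positive and $b$ are plain and negative. Then either $a=b=k$ (the vertex is *rigid*), or $a,b\le k-1$ (the vertex is *loose*).

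(A3) Suppose a white vertex has only one odd branch $X$, and $\bar X$ is mixed. Then all its other branches are free, and $X$ does not consist of exactly two plain children.

Under (A1), plain branches are even, and so odd branches are mixed. A rigid vertex has exactly one free branch, and a loose vertex has at least three.

**Definition** A mod-2 cut is *non-degenerate* if some tour is not tight, and each inequality (2) or (3) is strict at some tight tour.

**Theorem 2.3** *For a mod-2 cut $\phi\ge1$, the following are equivalent:*

*(a) it induces a nontrivial facet of $STSP(n)$;*

*(b) it is non-degenerate;*

*(c) on $\mathcal A$, $\phi$ equals the function (5) of an admissible parity tree.*

*Moreover, different admissible parity trees give different facets.*

Here trees are considered up to renaming their inner vertices. The implication (a)⇒(b) is immediate, since a facet lies in no other proper face. The remaining assertions are Theorems 3.3, 4.7 and 6.2.

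We give three examples. A comb with handle $H$ and teeth $D_1,\dots,D_p$ has a central white vertex adjacent to $p$ black vertices and to the nodes outside the teeth. The $i$th black vertex has the plain branches $D_i\cap H$ and $D_i\setminus H$. The set $F$ consists of the edges of $\delta(H)$ which lie in no tooth. This tree is admissible.

A twisted comb has a central black vertex of degree three. Each of its three neighbours is white and carries at least two teeth.

For the third example, take twelve nodes $i,i'$ ($1\le i\le6$) and black vertices $t_1,\dots,t_6$, with $t_i$ adjacent to $i$ and $i'$. Join one white vertex to $t_1,t_2,t_6$ and another to $t_3,t_4,t_5,t_6$, and take $H=\{1,\dots,6\}$. Then $c_{ii'}=1$, and $c_{ij'}=3$ for $i\ne j$. Also $c_{ij}=c_{i'j'}$, and this value is 4 if one index is in $\{1,2\}$ and the other in $\{3,4,5\}$, and 2 otherwise. The only plain branches are singletons, all black vertices are rigid, and both white vertices have three odd branches. Thus $cx\ge20$ induces a facet of $STSP(12)$. Sections 5 and 6 show that this facet is neither domino-parity nor binested.

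## 3 Necessity of the conditions

We begin by uncrossing, a standard device for cuts of this kind (compare [7], [9]). We use the fact that a cross-free family of bipartitions of $V$, containing all those with a singleton side, is the family defined by the links of a unique tree of the kind considered above [3].

**Lemma 3.1** *(a) No representation of a non-degenerate cut contains a term twice.*

*(b) Any representation of a mod-2 cut can be made cross-free in polynomial time.*

*(c) A cross-free representation with no repeated term is the right-hand side of (5) for a parity tree.*

**Proof** A repeated term vanishes at every tight tour, which proves (a).

For (b), apply to crossing sets $S,S'$ the identity

$$s_S+s_{S'}=s_{S\cap S'}+s_{S\cup S'}+x(E(S\setminus S':S'\setminus S)),$$

and discard any $s_U$ with a singleton side. Each step decreases the sum of $|\delta(U)|$ over the terms $s_U$ present.

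For (c), let $T$ be the tree of the sets that occur, and let $F$ be the set of edges that occur. Identity (5) holds for either proper colouring of the inner vertices. By Lemma 2.1, all triangles have $c$-length of the same parity. Exchanging the colours reverses this parity, so one colouring satisfies (P1). Then $cx$ is even at tours, and (P2) follows. □

Next we describe tight tours locally. An *ordered path* of a branch $S$ is a Hamilton path of $S$ in which every branch contained in $S$ forms a subpath. It is *clean* if it has no edge in $F$. A single node is a clean path whose ends agree.

**Lemma 3.2** *The ends of an ordered path $P$ of $S$ agree if and only if $|P\cap F|$ has the parity of $S$.*

**Proof** Suppose $|S|\ge2$, and close $P$ to a cycle through one node $v\notin S$. For a black vertex $t$ in the limb of $S$, the cycle has $\deg t$ edges in $\delta(\Pi_t)$. For any other black vertex it has 0 or 2. Its $c$-length is even, so its number of $F$-edges has the parity of $S$. The two edges at $v$ contribute an even number exactly when the ends of $P$ agree. □

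**Definition** A *row* at an inner vertex $t$ is a non-empty sequence of distinct branches at $t$, each with an *entry sign* and an *exit sign*, subject to the following rules.

- Both signs occur in the branch. They are equal for an even branch and opposite for an odd branch.
- At each junction, the exit sign and the next entry sign are equal if $t$ is white, and opposite if $t$ is black.

The *type* of the row is the pair formed by its first entry sign and its last exit sign. The row is *full* if it uses all branches at $t$. A *row on $S$*, where $S$ has root $t$, uses exactly the children of $S$.

By Lemmas 2.2 and 3.2, rows record how clean paths can be concatenated without using $F$. The reverse of a row is a row.

At a white vertex, the sign changes exactly within the odd branches. At a black vertex, the even branches of a row with initial sign $\epsilon$ have signs $\epsilon,-\epsilon,\epsilon,\dots$ in turn, and odd branches can be inserted anywhere without changing the type. In particular, a full row at a black vertex has type $(\epsilon,\epsilon)$, and exactly $k+1$ of its even branches have sign $\epsilon$. A full row at a white vertex has type $(\epsilon,-\epsilon)$.

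**Theorem 3.3** *If a tree constraint is non-degenerate, then its parity tree is admissible. Hence (b) implies (c) in Theorem 2.3.*

**Proof** Let $\phi$ be the function (5).

Suppose (A1) fails. A branch contained in a plain branch is plain, so some plain branch $Z$ has a black root. All edges between its children $Z_1,\dots,Z_m$ are in $F$, and

$$s_Z+\sum_{i<j}x(E(Z_i:Z_j))=m-1+\sum_is_{Z_i}.$$

Thus on $\mathcal A$, $\phi$ is the constant $m-1\ge1$ plus a sum of terms. Tight tours exist, so $m=2$. Each of these terms vanishes at all tight tours, so by non-degeneracy there are none. Then every tour is tight, a contradiction.

Now let $uv\in F$ join different branches at a vertex $t$. Some tight tour uses $uv$. By (5), it uses no other edge of $F$, and every branch forms a subpath of it. Deleting $uv$ proves the following.

(∗) *There is a full row at $t$ which starts with the branch and sign of $u$, and ends with the branch and sign of $v$.*

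To prove (A2), let $t$ be black with $f$ free branches, so that $a+b+f=2k+1$.

- If $f\ge2$, apply (∗) to positive nodes of two free branches. This gives $a+2\le k+1$. Similarly $b\le k-1$.
- If $f=1$ and $a\ge1$, apply (∗) to positive nodes of the free branch and of a plain branch. This gives $a\le k$, which also holds if $a=0$. Similarly $b\le k$, so $a=b=k$.
- If $f=0$, we may assume $a\ge k+1$. No full row has type $(-,-)$, so by (∗) all negative nodes lie in one branch $R$. Then $\bar R$ is plain and has a black root, contrary to (A1).

To prove (A3), let $t$ be white with only one odd branch $X$, and let $\bar X$ be mixed. For either sign $\epsilon$, apply (∗) to a node of $\bar X$ with sign $\epsilon$ and a node of $X$ with sign $-\epsilon$. Every even branch has sign $\epsilon$ in the resulting row. Hence all even branches at $t$ are free.

Finally, suppose $X$ has exactly two children $A,B$, both plain. By (A2) at the root of $X$, they have opposite signs. A tight tour with $s_X>0$ has $s_X=1$, and all other terms of (5) vanish at it. It therefore consists of four paths $A,W_1,B,W_2$, where $W_1$ follows a row of even branches at $t$. The ends of $W_1$ agree in $\bar X$. So one of the edges joining $W_1$ to $A$ and $B$ is in $F$, a contradiction.

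The last assertion of the theorem follows from Lemma 3.1. □

## 4 Admissible trees give facets

Throughout this section $(T,F)$ is admissible, and $\phi$ is the function (5).

### 4.1 Constructing tight tours

By (A1), a plain branch with at least two nodes has a white root, and its children are singletons. We call such a root a *bunch vertex*. Its only inner neighbour is black. All other inner vertices are *hubs*. The definitions give the following facts.

(H1) A branch whose root is a hub is mixed. A branch at a hub is mixed if and only if its root is also a hub.

(H2) A white hub has either at least three odd branches, or one odd branch and no plain branch. Its plain branches are singletons.

(H3) At a black vertex, each sign occurs in at least two branches.

We use two rules for building rows.

(W) *At a white hub, a row can be prolonged by any set of further branches which omits at most two of the odd branches.* By (H2), the set contains an odd branch or contains no plain branch. Append first the even branches in which the current sign occurs. If anything is left, append one odd branch, then the remaining even branches, then the remaining odd ones.

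(B) *At a black vertex, even branches listed with alternating signs, with odd branches inserted anywhere, form a row.* Either sign may be given to a free branch.

**Lemma 4.1** *Let $R$ be a mixed branch at a hub $t$, let $S=\bar R$, and let $\epsilon$ be a sign.*

*(a) If $\epsilon$ occurs in a child $B$ of $S$, then some row on $S$ starts with $B$ and sign $\epsilon$.*

*(b) If $S$ is even, there is a child $B_0$ containing sign $\epsilon$ such that, for every $B\ne B_0$ as in (a), the row can be chosen to end with $B_0$ and sign $\epsilon$.*

**Proof** Let $t$ be white. Then (a) follows from (W). In (b), the row has type $(\epsilon,\epsilon)$. If some even child contains sign $\epsilon$, call it $B_0$ and move it to the end with that sign. Otherwise the row ends with an odd child. Fix any odd child $B_0$, and exchange it with the last one.

Let $t$ be black. Then $S$ has $2k$ or $2k+1$ even children. We sign them so that exactly $k$ have sign $-\epsilon$, and so that $B$, if it is even, has sign $\epsilon$. At a rigid vertex, it suffices to give sign $\epsilon$ to the free branch if it is a child of $S$. At a loose vertex, at most $k$ children have either sign prescribed, so the signing can be completed. Rule (B) gives (a).

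In (b), there are $2k+1$ even children. Let $B_0$ be any child containing sign $\epsilon$. Prescribing this sign for $B_0$ as well makes at most $k+1$ prescriptions of $\epsilon$. By (B), we can place $B$ first and $B_0$ last. □

**Lemma 4.2** *Every branch at a hub has a clean path ending at any prescribed node of that branch.*

**Proof** This is clear for a plain branch, which contains no edge of $F$. For a mixed branch, (H1) allows us to apply Lemma 4.1(a) at its root. By induction, replace each child in the row by a clean path starting at a node of the entry sign, using the prescribed node in the first child. The exit signs are correct by Lemma 3.2. □

Thus any row at a hub can be *filled* with clean paths, and we may prescribe one end, of the appropriate sign, in each branch.

Call a tour *basic* if every branch forms a subpath and exactly one edge lies in $F$. Basic tours are tight. Filling a full row and joining its ends gives a basic tour. Such tours exist, since we can append $R$ to a row from Lemma 4.1(a). We also need tight tours of a second kind.

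**Lemma 4.3** *For every $S\in\mathcal S$ there is a tight tour with $s_S=1$.*

**Proof** Let $W$ and $K$ be the two branches of the link, with white and black root respectively, and use signs as in (6). We divide the children of $W$ into rows $W_1,W_2$, and those of $K$ into rows $K_1,K_2$. We do this so that, in the cyclic sequence $W_1,K_1,W_2,K_2$, each row ends with the sign with which the next begins. Filling the rows then gives a tour with $s_S=1$ at which all other terms of (5) vanish.

*Case 1: $W$ is odd.* Both roots are hubs. Cut a row on $W$ at any junction. One piece has type $(\zeta,\zeta)$ for some $\zeta$, and the other has opposite end signs. By Lemma 4.1, there is a row on $K$ of type $(\zeta,\zeta)$. Cutting it gives types $(\zeta,\eta)$ and $(-\eta,\zeta)$, so again one piece has type $(\zeta,\zeta)$ and the other has opposite end signs. After reversals, we obtain the sequence $(\zeta,\zeta),(\zeta,\zeta),(\zeta,-\zeta),(-\zeta,\zeta)$.

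*Case 2: $W$ is even and has an odd child.* Both roots are again hubs. Cut a row on $W$ just after its first odd child. Both pieces have opposite end signs. Cut a row on $K$ into pieces of types $(+,\eta)$ and $(-\eta,-)$. After reversals, we obtain $(-,+),(+,\eta),(\eta,-\eta),(-\eta,-)$.

*Case 3: all children of $W$ are even, and either $W$ is plain or the root of $K$ is loose.* By (A3), some sign $\epsilon$ occurs in every child of $W$. So $W$ splits into two rows of type $(\epsilon,\epsilon)$.

Here $K$ has $2k\ge2$ even children, and we can give sign $\epsilon$ to exactly $k+1$ of them. This is clear at a loose root. At a rigid root, $W$ is one of the plain branches of sign $-\epsilon$, and we give sign $\epsilon$ to the free branch. By (B), $K$ also splits into two rows of type $(\epsilon,\epsilon)$.

*Case 4: all children of $W$ are even, $W$ is mixed, and the root of $K$ is rigid.* By (A3), the children of $W$ are free, so they form rows of types $(+,+)$ and $(-,-)$. Group the children of $K$ into $k$ pairs of oppositely signed plain branches and $o$ single odd branches. Since $K$ has at least two children, (A3) gives $k+o\ge2$. Divide the groups into two non-empty classes. By (B), these give rows of types $(+,-)$ and $(-,+)$. □

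### 4.2 Equations satisfied by the basic tours

Let $g\in\mathbf R^E$ be such that $gx$ is constant on basic tours. A vector is *additive on $\delta(S)$* if its entries there have the form $\alpha(u)+\beta(v)$, for $u\in S$ and $v\notin S$.

**Lemma 4.4** *Let $S$ be an even branch at a hub $t$, and let $u,u'$ be distinct nodes which agree in $S$. Then $h(v)=g_{uv}-g_{u'v}$ is constant on $\bar S$.*

**Proof** The pairs of ends of clean paths of $S$ form a connected graph on each agreement class. For plain $S$ this is clear. For free $S$, Lemma 4.1(b) shows that the graph contains every pair in the class with exactly one node in $B_0$. The class does have a node outside $B_0$, since a row starting in $B_0$ ends with the same sign in another child.

We may therefore assume that $u,u'$ are the ends of a clean path $P$, and that they are positive at $t$. Call $v,v'\in\bar S$ *linked* if some basic tour contains $v,P,v'$ consecutively. Reversing $P$ gives another basic tour, so linked nodes have the same value of $h$. Let $M$ be the set of $F$-neighbours of $u$ in $\bar S$, and let $N=\bar S\setminus M$. Both sets are non-empty, since $\bar S$ is mixed.

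*Claim 1. Each $v\in M$ is linked to all nodes of $N\cap B'$, for some branch $B'$ at $t$ which meets $N$.*

It suffices to find a full row which starts with the branch and sign of $v$ and ends with $S$ signed $+$. We then take for $B'$ the branch preceding $S$. If $S$ is free, take a row on the odd branch $\bar S$ from Lemma 4.1(a). It ends with the sign of $N$, so we can append $S$. If $S$ is plain, then $t$ is black by (H2), and $v$ is positive. By (A2), we can give sign $+$ to $k+1$ even branches, including $S$ and, if it is even, the branch of $v$. Now use (B).

*Claim 2. Nodes of $N$ in different branches $B,B'$ at $t$ are linked.*

We need a full row containing $B,S,B'$ consecutively, with $S$ signed $+$. At a white hub, use (W). At a black hub, the nodes of $N$ are negative. Prescribe sign $+$ for $S$, and sign $-$ for whichever of $B,B'$ are even.

If $t$ is loose or $S$ is plain, this extends to a signing with $k+1$ negative branches. Then $S$ has two negative neighbours in the alternating list. If $t$ is rigid and $S$ is free, there are $k$ negative branches, and $S$ can be placed next to $\min(k,2)$ of them. In either case, put the even ones among $B,B'$ next to $S$, and insert the odd ones on the remaining sides of $S$. This proves the claim.

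If $N$ meets two branches, then $h$ is constant on $N$ by Claim 2. If it meets only one, the same follows from Claim 1. Claim 1 then extends the conclusion to $M$. □

**Lemma 4.5** *There is a number $\lambda$ such that $g'=g-\lambda\chi^F$ is additive on $\delta(S)$ for every branch $S$.*

**Proof** There is nothing to prove for a link at a leaf. For the inner link at a bunch vertex, $g$ is additive by Lemma 4.4, and $\chi^F$ is additive because one side is plain.

Consider a link between two hubs. Let $S$ be its even branch, and use signs as in (6). By Lemma 4.4, we can write $g_{uv}=\alpha(u)+\beta_\epsilon(v)$ for $u\in S$ of sign $\epsilon$ and $v\notin S$.

Take clean paths $P^+$ and $P^-$ of $S$, with positive and negative ends respectively. We also need an ordered path $P^0$ of $S$ with exactly one edge in $F$. By (W) or (B), there is a full row at the root of $S$ in which the odd branch $\bar S$ is neither first nor last. Fill it, close it, and delete $\bar S$. This gives $P^0$, whose ends have opposite signs by Lemma 3.2.

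For each of these paths, let $\hat g(P)$ be its $g$-length plus the values of $\alpha$ at its ends. Let $Q$ be any clean path of $\bar S$, with positive end $v^+$ and negative end $v^-$. Each of the three paths can be joined to $Q$ to form a basic tour. Hence

$$\hat g(P^+)+\beta_+(v^+)+\beta_+(v^-)=\hat g(P^0)+\beta_+(v^+)+\beta_-(v^-)=\hat g(P^-)+\beta_-(v^+)+\beta_-(v^-).$$

By Lemma 4.2, every node of $\bar S$ is an end of some $Q$. Thus $\beta_+(v)-\beta_-(v)$ depends only on the sign of $v$. On $\delta(S)$, the vector $g$ is therefore an additive vector plus a function of the two signs. Any function of two signs is additive up to a multiple of the indicator that they differ. So $g-\lambda_S\chi^F$ is additive on $\delta(S)$ for some $\lambda_S$.

Any two distinct links between hubs have disjoint branches $Y,Y'$, one from each link, and both are mixed. Choose $u,u'\in Y$ and $v,v'\in Y'$ with $uv,u'v'\in F$ and $uv',u'v\notin F$. For both links, $2\lambda_S=g_{uv}+g_{u'v'}-g_{uv'}-g_{u'v}$. Hence all the $\lambda_S$ coincide. □

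Note that $g'x$ is also constant on basic tours.

**Lemma 4.6** *For each inner vertex $t$ there is $y^t\in\mathbf R^V$ such that $g'_{uv}=y^t_u+y^t_v$ whenever $u,v$ lie in different branches at $t$.*

**Proof** Let $m=\deg t$. Choose a node $r_B$ in each branch $B$ at $t$, and put $\omega(B,B')=g'_{r_Br_{B'}}$. For $u\in B$, the number $\alpha(u)=g'_{uv}-g'_{r_Bv}$ is independent of $v\notin B$, by Lemma 4.5. Thus

$$g'_{uv}=\omega(B,B')+\alpha(u)+\alpha(v)\qquad(u\in B,\ v\in B',\ B\ne B').\tag{7}$$

Fix a branch $Z$ at $t$, odd if $t$ is white and free if $t$ is black. For distinct $B,B'\ne Z$, put

$$\rho(B,B')=\omega(B,B')-\omega(B,Z)-\omega(B',Z).$$

It suffices to show that $\rho$ is a constant $\rho_0$. Indeed, we then have $\omega(B,B')=\omega_B+\omega_{B'}$ for all pairs, where $\omega_Z=-\rho_0/2$ and $\omega_B=\omega(B,Z)+\rho_0/2$ for $B\ne Z$. We may therefore assume $m\ge4$.

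Call a cyclic order of the branches at a hub *feasible* if it arises by closing a full row. At a bunch vertex, call every cyclic order feasible. We claim that all feasible orders have the same $\omega$-length.

At a bunch vertex, this follows by permuting the nodes of the bunch within a basic tour. At a hub, let $\hat g'(P)$ be the $g'$-length of $P$ plus the values of $\alpha$ at its two ends. By (7), the $g'$-length of a filled and closed row is the $\omega$-length of its order plus the sum of the $\hat g'(P)$. For odd and plain branches we can always use one fixed clean path, suitably oriented. For a free branch $B$, all clean paths have the same $\hat g'$, because each forms a basic tour with a fixed clean path of $\bar B$. This proves the claim.

Deleting $Z$ from a feasible order leaves a linear sequence with $m-2$ consecutive pairs. Its $\rho$-length is the $\omega$-length of the order minus $2\sum_{B\ne Z}\omega(B,Z)$. Write this common value as $(m-2)\rho_0$.

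Call a cyclic order of the branches other than $Z$ a *ring* if inserting $Z$ at any place gives a feasible order. Any $m-2$ of the $m-1$ consecutive pairs of a ring have total $(m-2)\rho_0$. Hence each of them has $\rho=\rho_0$.

At a hub, a cyclic order is a ring whenever it can be signed so that the row rules hold all the way round. For we may cut it anywhere and append $Z$, in which both signs occur. At a bunch vertex, or at a white hub with one odd branch, every cyclic order is a ring, and we are done.

In the remaining cases, call a pair of branches *hard* if both are plain and the edges between them are in $F$. We first treat pairs which are not hard.

Suppose $t$ is black. By (A2), the $2k$ even branches other than $Z$ can be signed with $k$ of each sign, and so that the given two have opposite signs if both are even. Alternate them cyclically and insert the odd branches. This can be done with the given pair consecutive, so that pair has $\rho=\rho_0$.

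Suppose $t$ is white with at least three odd branches. Arrange the odd branches other than $Z$ cyclically. The gaps between them alternate in sign, and each even branch may be put in any gap whose sign occurs in it. The given pair can be made consecutive, except possibly when there are just two such odd branches $O,O'$ and the pair is $\{O,O'\}$. In that case, use (W) to obtain a full row beginning $O,O'$. Close it and delete $Z$. Every consecutive pair other than $\{O,O'\}$ is already known to have $\rho=\rho_0$, so $\rho(O,O')=\rho_0$ as well.

Finally, let $\{B,B'\}$ be hard. There is a full row starting with $B$ and ending with $B'$. At a black vertex, give their common sign to $k+1$ even branches and use (B). At a white vertex, start with $B$, use (W), and move $B'$ to the end. No two consecutive branches of a row form a hard pair. So closing this row and deleting $Z$ gives $\rho(B,B')=\rho_0$. □

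**Theorem 4.7** *The constraint of an admissible parity tree induces a nontrivial facet of $STSP(n)$.*

**Proof** Let $gx$ be constant on tight tours, and take $\lambda$, $g'$ and $y^t$ as above. Let $tt'$ be an inner link, and let $S$ be its branch with root $t$. Both $y^t$ and $y^{t'}$ represent $g'$ on $\delta(S)$. Hence $y^{t'}-y^t$ equals a constant $\mu_S$ on $S$, and equals $-\mu_S$ on $\bar S$.

Give this link the weight $\mu_S$, and give the link from a leaf $u$ to its neighbour $t$ the weight $y^t_u$. Then, for every inner vertex $t$, $y^t_u$ is the weight of the path from $u$ to $t$. So $g'_{uv}$ is the weight of the path from $u$ to $v$. It follows that, for a constant $\kappa$,

$$gx=\kappa+\lambda x(F)+\sum_{S\in\mathcal S}2\mu_Ss_S(x)\qquad(x\in\mathcal A).$$

Comparing a basic tour with the tours of Lemma 4.3 gives $2\mu_S=\lambda$ for all $S\in\mathcal S$. Thus $gx=\kappa+\lambda\phi(x)$ on $\mathcal A$, and the face has codimension at most one.

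It remains to find, for every term, a non-tight tour at which that term vanishes. The complement of a singleton is odd, and hence mixed. So each node meets both an edge in $F$ and an edge outside $F$. Since $n\ge6$, it follows that $|F|\ge3$ and that $F$ contains two disjoint edges. Two disjoint edges extend to a tour with $s_S=0$, for any given $S$. Two edges of $F\setminus\{e\}$ extend to a tour avoiding $e$. All these tours have $\phi\ge2$. □

**Corollary 4.8** *Given a representation of a mod-2 cut, one can decide in polynomial time whether it induces a nontrivial facet.*

**Proof** Uncross as in Lemma 3.1, and answer no if a term is repeated. Otherwise construct the parity tree and test (A1)–(A3). The answer is correct by Theorems 3.3 and 4.7. □

## 5 Domino-combs with any number of non-regular dominoes

Following [2, (9)], we regard a domino as a partition of $V$ into three non-empty parts. A DP-constraint is then an inequality

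$$\sum_{i=1}^px(\delta(\Pi_i))+x(F)\ge3p+1,\tag{8}$$

where $p$ is odd, the $\Pi_i$ are dominoes, and the edges with odd coefficient form a cut. It is a mod-2 cut, so Theorem 2.3 and Corollary 4.8 apply to it. However, the uncrossing in Lemma 3.1 need not preserve the form (8). To identify the trees that arise, we uncross whole dominoes.

**Theorem 5.1** *A nontrivial facet of $STSP(n)$ is induced by a DP-constraint if and only if it is the facet of an admissible parity tree whose black vertices all have degree three.*

**Proof** The constraint of such a tree has the form (8), with dominoes $\Pi_t$ for $t$ black.

Conversely, let (8) induce a nontrivial facet, and write it as $\phi\ge1$. Consider all expressions

$$\phi=\sum_{i=1}^p\bigl(x(\delta(\Pi_i))-3\bigr)+qx\qquad\text{on }\mathcal A,$$

in which the $\Pi_i$ are dominoes, $q\in\mathbf Z_+^E$, and $\sum_i\chi^{\delta(\Pi_i)}+q$ is even on all triangles. In each of them $p$ is odd, since $\phi$ is odd at tours. Each is a representation, since $x(\delta(\Pi_i))-3=\sum_{B\in\Pi_i}s_B$. Choose one which minimizes $\sum_i|\delta(\Pi_i)|$.

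Suppose a part of $\Pi_1$ crosses a part of $\Pi_2$. Then $p\ge3$. Some part $S$ of $\Pi_3$ has $2\le|S|\le n-2$, and some tight tour has $s_S>0$. This tour has exactly three edges in each of $\delta(\Pi_1)$ and $\delta(\Pi_2)$.

Mark these edges $1$, $2$ or $\ast$, according as they belong to the first set only, the second only, or both. The marks form a cyclic word. Up to rotation, reflection and exchange of 1 and 2, there are nine possible words. The four words $111222$, ${\ast}1122$, ${\ast}1{\ast}2$ and ${\ast}{\ast}{\ast}$ give no crossing parts. The other five are listed below. Here $R_j$ is the set of nodes between the $j$th marked edge and the next, and a multiple subscript denotes a union.

| Word | $\Pi_1$ | $\Pi_2$ | Selected sets |
|---|---|---|---|
| $112122$ | $R_1,R_{23},R_{456}$ | $R_{34},R_5,R_{612}$ | |
| ${\ast}1212$ | $R_1,R_{23},R_{45}$ | $R_{34},R_5,R_{12}$ | |
| $121212$ | $R_{12},R_{34},R_{56}$ | $R_{23},R_{45},R_{61}$ | $R_1,R_3,R_5$ |
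| ${\ast}1221$ | $R_1,R_{234},R_5$ | $R_{12},R_3,R_{45}$ | $R_1,R_3,R_5$ |
| ${\ast}12{\ast}$ | $R_1,R_{23},R_4$ | $R_{12},R_3,R_4$ | $R_1,R_3,R_4$ |

In the first two cases, taking $R_6=\emptyset$ in the second, replace the two dominoes by $\{R_1,R_2,R_{3456}\}$ and $\{R_4,R_5,R_{6123}\}$. This lowers $\chi^{\delta(\Pi_1)}+\chi^{\delta(\Pi_2)}$ by the non-zero vector $\chi^{E(R_3:R_{15})}+2\chi^{E(R_3:R_6)}$. Adding that vector to $q$ contradicts minimality.

In the last three cases, each selected set is the intersection of a part of $\Pi_1$ with a part of $\Pi_2$. Moreover, any two selected sets are separated by both partitions. Hence

$$x(\delta(\Pi_1))+x(\delta(\Pi_2))-6=2\sum_{R\text{ selected}}s_R+q'x$$

for some $q'\in\mathbf Z_+^E$. By Lemma 3.1(a), the selected sets are singletons. We may therefore delete both dominoes and add $q'$ to $q$. The coefficient vector changes by a sum of cuts, so all triangles remain even. This again contradicts minimality.

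The representation is thus cross-free, and it has no repeated term. By Lemma 3.1(c) and Theorem 3.3, it comes from an admissible parity tree $(T,F')$, where $q=\chi^{F'}$.

Choose one node in each part of $\Pi_i$, and let $t_i$ be their median. Each part is a branch containing just one of these three nodes, so it lies within a branch at $t_i$. Since the parts cover $V$, we get $\Pi_i=\Pi_{t_i}$, and $t_i$ has degree three. The $t_i$ are distinct because no term is repeated.

A triangle has an odd number of edges in $\delta(\Pi_i)$ exactly when its median is $t_i$. So it has an odd number of edges in $F'$ exactly when its median is one of the $t_i$. By (P1), these are precisely the black vertices. □

At a black vertex of degree three, (A2) takes a simple form: either no branch is plain, or exactly two are plain and they have opposite signs.

## 6 Distinctness of the tree constraints

**Definition** [12] An inequality $cx\ge\zeta$ is *tight triangular*, or in *TT-form*, if $c$ satisfies the triangle inequality, and for each node $v$ there are two other nodes $u,w$ with $c_{uv}+c_{vw}=c_{uw}$.

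Naddef and Rinaldi [12] showed that each facet of $STSP(n)$ has a TT-form, which is unique up to a positive factor (see also [2, Proposition 5.2]).

For a fixed inner vertex $t$, let $\ell(u)$ count the black vertices on the path from $u$ to $t$, where $t$ itself counts $\frac12$ if it is black. Then $d_{uv}=\ell(u)+\ell(v)$ for nodes in different branches at $t$. If $t$ is black, then $d_{uv}\le\ell(u)+\ell(v)-1$ for nodes in the same branch.

**Lemma 6.1** *The constraint (4) of an admissible parity tree is in TT-form.*

**Proof** Since $d$ satisfies the triangle inequality, $c_{uv}+c_{vw}-c_{uw}\ge-1$. This number is even, so it is non-negative.

Let $t$ be the neighbour of the leaf $v$. If $t$ is white, choose $u\ne v$ with the sign of $v$, which is possible because $V\setminus\{v\}$ is mixed. Then choose $w$ in a third branch. If $t$ is black, use (H3) to choose $u,w$ in different branches, both with the sign opposite to that of $v$. In either case $c_{uv}+c_{vw}=c_{uw}$. □

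A *rung* at a black vertex is a pair of nodes from two oppositely signed plain branches at that vertex. Its coefficient in $c$ is 1.

Every mixed branch at a hub contains a rung at a black vertex of its limb. To see this, take a hub of the limb farthest from the root. It has just one mixed branch, so it is black by (H2). By (A2), it is rigid with $k\ge1$.

**Theorem 6.2** *Different admissible parity trees give different facets.*

**Proof** Let $(T,F)$ and $(T',F')$ give the same facet. Their coefficient vectors are proportional by Lemma 6.1. Both are integral and have an entry 1, so

$$c=d+\chi^F=d'+\chi^{F'}.$$

Both $d$ and $d'$ are path-length functions of trees, in which inner links have length $\frac12$ and the other links have length $0$ or $\frac12$. They therefore satisfy the four-point condition

$$d_{uv}+d_{yz}\le\max\{d_{uy}+d_{vz},\ d_{uz}+d_{vy}\}.$$

First let $uv\in F$ with $c_{uv}\ge2$. The path from $u$ to $v$ in $T$ contains a black vertex, at which $u,v$ have the same sign. By (H3), choose $y,z$ of the other sign in different branches at this vertex. With $L=\ell(u)+\ell(v)+\ell(y)+\ell(z)$, we have

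$$c_{uv}+c_{yz}=L+2,\qquad c_{uy}+c_{vz}\le L,\qquad c_{uz}+c_{vy}\le L.$$

The four-point condition for $d'\le c$ gives $d'_{uv}+d'_{yz}\le L$, and so $uv\in F'$. By symmetry, $d_e=d'_e$ whenever $c_e\ge2$.

Now let $uv\in F$ with $c_{uv}=1$. Then $u,v$ are oppositely signed leaves adjacent to a white hub of $T$. Choose $y,z$ with the sign of $u$ in two different mixed branches at this hub. As $\ell(y),\ell(z)\ge1$, the preceding paragraph gives

$$d'_{vy}=\ell(y),\qquad d'_{vz}=\ell(z),\qquad d'_{yz}=\ell(y)+\ell(z).$$

Also $d'_{uy}\le c_{uy}=\ell(y)$ and $d'_{uz}\le c_{uz}=\ell(z)$. The four-point condition forces $d'_{uv}=0$, so again $uv\in F'$.

By symmetry $F=F'$, and hence $d=d'$. A tree whose inner links have positive length is determined by its leaf distances [3]. Thus $T=T'$, and (P1) determines the colours. □

This completes the proof of Theorem 2.3. Together with Theorem 5.1, it shows that an admissible tree with a black vertex of degree at least four gives a facet which no DP-constraint induces.

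Our last proof uses the tight triangles and tight squares of [2, Section 5]. Unlike the argument there, it makes no nestedness assumption on the node sets.

**Theorem 6.3** *Suppose a mod-2 cut induces a nontrivial facet. The left-hand side of its TT-form is a non-negative combination of functions $x(\delta(U))$ if and only if the facet is a comb facet.*

**Proof** The TT-form of a comb constraint has left-hand side $x(\delta(H))+\sum_ix(\delta(D_i))$.

Conversely, let $(T,F)$ be the admissible tree of the facet. Suppose $c=\sum_{U\in\mathcal U}\theta_U\chi^{\delta(U)}$ with all $\theta_U>0$. If $c_{uv}+c_{vw}=c_{uw}$, then no $U\in\mathcal U$ separates $v$ from both $u$ and $w$.

Let $uu'$ and $vv'$ be rungs at different black vertices. The four edges between them have the same $d$-value. By Lemma 2.2, those in $F$ form a perfect matching, say $uv'$ and $u'v$. Hence

$$c_{u'u}+c_{uv}=c_{u'v},\qquad c_{uu'}+c_{u'v'}=c_{uv'}.$$

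Any $U\in\mathcal U$ which separates $u$ from $u'$ must therefore put $v$ with $u$, and $v'$ with $u'$.

Rungs occur at two or more black vertices, since both sides of a link between hubs contain one. Each rung is separated by some member of $\mathcal U$. It follows that some $U\in\mathcal U$ separates every rung, and that $\delta(U)$ coincides with $F$ on all edges between rungs at different black vertices.

Suppose a black vertex $t$ has at least two mixed branches. If it has exactly two, then it has a plain branch and is rigid, so it has a rung of its own. In any case, we can choose three nodes with median $t$ from rungs at three different black vertices. Their triangle meets $F$ in an odd number of edges, but meets $\delta(U)$ in an even number. This is a contradiction.

Thus each black vertex has exactly one mixed branch, and is rigid with $k\ge1$. Suppose $k\ge2$. Take $u,w$ in different positive plain branches, and $v$ in a negative one. Then $c_{uv}+c_{vw}=2=c_{uw}$, although $U$ separates $v$ from both $u$ and $w$. Hence $k=1$.

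The hubs now form a star with a white centre. By (H2) and (P2), there is an odd number $p\ge3$ of black vertices, each of degree three. Let $D_i$ be the union of the two plain branches at the $i$th black vertex, and let $H$ be the set of nodes which are positive at the centre. Then (4) reads

$$x(\delta(H))+\sum_{i=1}^px(\delta(D_i))\ge3p+1,$$

which is a comb constraint. □

The TT-form of a binested constraint [10] has as its left-hand side a positive combination of the cuts of its handles and teeth [2, Section 5]. We thus obtain the following extension of [2, Theorem 5.6].

**Corollary 6.4** *If a nontrivial facet of $STSP(n)$ is induced both by a mod-2 cut and by a binested constraint, then it is a comb facet.*
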